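\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}

\title{A note on the BK inequality for conditioned determinantal and strongly Rayleigh processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a strongly Rayleigh process on a finite set, for example a determinantal process with Hermitian kernel, be conditioned to contain none of several given disjoint sets. We prove that, outside these sets, the conditioned process satisfies the BK inequality for all pairs of increasing events, although it need not be strongly Rayleigh. We also prove a conditional correlation inequality conjectured by Goldman.
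\end{abstract}

\section{Introduction}

Discrete determinantal processes are basic examples of negative dependence. Their theory is developed in \cite{Ly}, and much of it was extended to strongly Rayleigh processes in \cite{BBL}.

A random subset $\phi$ of $\mathcal N=\{1,\dots,n\}$ is \emph{determinantal} if $P\{S\subset\phi\}=\det (K_{ij})_{i,j\in S}$ for all $S$, where $K$ is Hermitian and $0\le K\le I$. It is \emph{strongly Rayleigh} if its generating polynomial
$$g(x)=\sum_{S\subset\mathcal N}P\{\phi=S\}\prod_{i\in S}x_i$$
is \emph{stable}, that is, has no zero with all $\im x_i>0$. Determinantal processes, among them uniform spanning trees, are strongly Rayleigh \cite{BBL}.

For increasing events $\fA,\fB\subset 2^{\mathcal N}$ put
$$\fA\circ\fB=\{S_1\cup S_2:\ S_1\in\fA,\ S_2\in\fB,\ S_1\cap S_2=\emptyset\}.$$
A process $\psi$ has the \emph{BK property} if
\begin{equation}\label{BK}
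P\{\psi\in\fA\circ\fB\}\le P\{\psi\in\fA\}\,P\{\psi\in\fB\}
\end{equation}
for all increasing $\fA,\fB$. Product measures have this property \cite{BK,Re}, and so do uniform subsets of a fixed size \cite{BJ}. It was conjectured for spanning trees in \cite{BLPS}, and Lyons \cite{Ly} asked about determinantal processes. Merkl and Rolles \cite{MR} verified it to second order near product measures. Goldman \cite[Theorem 3]{G1} proved (\ref{BK}) for determinantal processes when both events are generated by single points.

Goldman derives his theorem from a statement about conditioned processes. Let $D_1,\dots,D_m$, $m\ge0$, be disjoint nonempty subsets of $\mathcal N$. Put
$$G=\{D_j\not\subset\phi\ \text{ for all } j\},\qquad \cM=\mathcal N\setminus(D_1\cup\dots\cup D_m).$$
We always assume $P(G)>0$, and we define
\begin{equation}\label{psi}
\psi=\{\phi\cap\cM\mid G\}.
\end{equation}
Theorem 2 of \cite{G1} gives (\ref{BK}) for $\psi$ when $\phi$ is determinantal and the generators of $\fA$ and $\fB$ belong to one family of disjoint sets. It is conditional on Conjecture 1 of that paper, which asserts that
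\begin{equation}\label{conj}
P\{A\not\subset\phi\mid A_j\not\subset\phi,\ j\le r\}\le P\{A\not\subset\phi\mid A_j\not\subset\phi,\ j\le r-1\}
\end{equation}
for disjoint sets $A,A_1,\dots,A_r$, whenever the left side is defined. The cases $r=2,3$ are proved in \cite{G2}.

We obtain two results, both for every strongly Rayleigh $\phi$. First, (\ref{conj}) holds for all $r$ (Theorem \ref{t1} in Section 2). Second, the process $\psi$ in (\ref{psi}) and its complement $\cM\setminus\psi$ satisfy (\ref{BK}) for \emph{all} increasing events $\fA,\fB\subset2^{\cM}$ (Theorem \ref{t2} in Section 4). This removes the conjectural hypothesis and the restrictions on the generators from Theorems 2 and 3 of \cite{G1}. Unconditioned processes are the case $m=0$.

The first proof is elementary. The second represents events by subobjects in an abelian category, so that probabilities become dimensions. As in Reimer's work \cite{Re}, disjoint occurrence is controlled by a dimension count. We combine this with the induction of Feder and Mihail \cite{FM}. The category comes from Bridgeland stability conditions on a power of an elliptic curve, and the conditioning is imposed by interpolation at generic points. The results on stability conditions that we use are stated in Section 3. Two of them rely on the preprint \cite{LMPSZ}.

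\begin{remark}\label{r1}\rm
Conditioning does not preserve the BK property in general \cite{Ma}, and (\ref{psi}) leads outside the strongly Rayleigh class (compare \cite{G2}). Let $\phi$ choose one point from each pair $\{i,i'\}$, $i=1,2,3$, uniformly and independently. This process is determinantal. For the single set $D_1=\{1',2',3'\}$, the generating polynomial of $\psi$ is $\frac17\big((1+x_1)(1+x_2)(1+x_3)-1\big)$, which is not stable.

The same process shows that both disjointness assumptions are needed. For the single set $D_1=\{1',2'\}$, the points $1'$ and $2$ are positively correlated given $G$, since $\frac13>\frac13\cdot\frac23$. So the events cannot be allowed to involve the $D_j$. For the overlapping sets $\{1',2'\}$ and $\{2',3'\}$, the points $1$ and $3$ are positively correlated given $G$, since $\frac25>(\frac35)^2$.
\end{remark}

\section{Positivity regions and the conditional correlation inequality}

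We use the following facts from \cite{BBL}. The strongly Rayleigh property is preserved by limits, complementation, restriction to a subset, and conditioning on the presence or absence of a point. It is preserved when the law is mixed with its image under a transposition, and hence by symmetrization over the permutations of a subset. Every strongly Rayleigh process is a restriction of one with constant cardinality. Nonzero partial derivatives of stable polynomials are stable. Finally, a real stable multi-affine polynomial $h$ satisfies Br\"and\'en's inequality
\begin{equation}\label{Br}
h\,\partial_i\partial_jh\le\partial_ih\,\partial_jh\quad\text{on }\R^n.
\end{equation}

Changing the state of each point independently with probability $\delta<1/2$ preserves stability. Indeed, it substitutes for each variable a real M\"obius transformation of positive determinant and clears denominators. Thus strongly Rayleigh laws of full support are dense among all strongly Rayleigh laws.

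Let $e_i$ be the standard basis of $\R^n$. For $R\subset\mathcal N$ write $\partial^R=\prod_{i\in R}\partial_i$ and $\one_R=\sum_{i\in R}e_i$, and let $\R^R$ be the span of the $e_i$, $i\in R$. Put $\one=\one_{\mathcal N}$.

A \emph{region} for a real multi-affine polynomial $f$ is a nonempty open set $\cC\subset\R^n$ such that
$$\cC+[0,\infty)^n\subset\cC,\qquad f>0\text{ on }\cC,\qquad f=0\text{ on the boundary of }\cC.$$
This notion underlies the G\aa rding polynomials of Fang and Ma \cite{FaMa}, who show that this class contains the stable polynomials and yields negative correlation. The next two lemmas belong to that circle of ideas. The induction over the sets $D_j$ resembles the one used for the local lemma in \cite{SS}.

\begin{lemma}\label{l1}
Let $\cC$ be a region for $f$.
\begin{enumerate}
\item[(a)] If $\partial_if\not\equiv0$, then $\cC+\R e_i$ is a region for $\partial_if$. For $x\in\cC$, we have $x-te_i\in\cC$ if and only if $t<f(x)/\partial_if(x)$.
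\item[(b)] If $\partial^Df\not\equiv0$, then $\cC+\R^D$ is a region for $\partial^Df$, and $\partial^Df/f$ is nonincreasing on $\cC$ in each variable.
\item[(c)] If moreover $D\ne\emptyset$, then $\{x\in\cC:\partial^Df(x)<f(x)\}$ is a region for $f-\partial^Df$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $x\in\cC$ the affine function $t\mapsto f(x+te_i)$ is positive on $[0,\infty)$. Hence $\partial_if\ge0$ on the open set $\cC'=\cC+\R e_i$. Multi-affine polynomials are harmonic, so $\partial_if>0$ on $\cC'$ by the minimum principle. Since $f$ vanishes on the boundary of $\cC$, each line of $\cC'$ parallel to $e_i$ meets $\cC$ exactly where $f>0$. This gives the second assertion.

Suppose $y\in\overline{\cC'}$ and $\partial_if(y)>0$. Choose $t$ with $f(y+te_i)>0$. Then $y'+te_i\in\cC$ for all $y'\in\cC'$ near $y$. So $y+te_i$ is a point of $\overline{\cC}$ where $f>0$, and it lies in $\cC$. Hence $y\in\cC'$. Therefore $\partial_if$ vanishes on the boundary of $\cC'$.

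(b) By (a), $f/\partial_if$ is the distance to the boundary of $\cC$ in the direction $-e_i$. This distance is nondecreasing in each variable. Apply this to successive derivatives and multiply.

(c) The set is open. By (b) it is invariant under adding nonnegative vectors. It is nonempty because, for $i\in D$, $f\to\infty$ as $x_i\to\infty$ while $\partial^Df$ stays constant. At a boundary point inside $\cC$ we have $f=\partial^Df$. At any other boundary point we have $0\le f-\partial^Df\le f=0$.
\end{proof}

\begin{lemma}\label{l2}
Let $\phi$ be strongly Rayleigh with full support, and put
$$f_j=(1-\partial^{D_1})\cdots(1-\partial^{D_j})\,g,\qquad 0\le j\le m.$$
These polynomials have regions $\cC_0\supset\dots\supset\cC_m$, and $\one-\one_T\in\cC_m$ for all $T\subset\cM$. For disjoint $R,T\subset\cM$,
\begin{equation}\label{prob}
\partial^Rf_m(\one-\one_T)=P(G)\,P\{R\subset\psi,\ T\cap\psi=\emptyset\}.
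\end{equation}
\end{lemma}

\begin{proof}
Let $\cC_0=\{x:\partial^Rg(x)>0\text{ for all }R\}$. This open set contains $[0,\infty)^n$. By Taylor's formula it is invariant under adding nonnegative vectors. Suppose $g(x)>0$ at a boundary point $x$. Then there are $R$ and $i\notin R$ such that $h=\partial^Rg$ satisfies $h(x)>0=\partial_ih(x)$. On $x+[0,\infty)^n$ we have $h>0$, and $\partial_ih/h$ is nonincreasing by (\ref{Br}). Thus $\partial_ih\le0$ there, which is impossible since its coefficients are positive. So $\cC_0$ is a region for $g$.

Each $f_j$ has a positive coefficient of $x_1\cdots x_n$. Lemma \ref{l1}(c) therefore gives the regions $\cC_j=\{x\in\cC_{j-1}:f_j(x)>0\}$. Since the $D_j$ are disjoint, inclusion--exclusion gives
$$\partial^Rf_j(\one-\one_T)=P\{R\subset\phi,\ T\cap\phi=\emptyset,\ D_l\not\subset\phi\text{ for }l\le j\}>0.$$
The remaining assertions follow.
\end{proof}

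\begin{theorem}\label{t1}
Let $\phi$ be strongly Rayleigh and let $\psi$ be given by (\ref{psi}). For disjoint $A,B\subset\cM$,
$$P\{A\cup B\subset\psi\}\le P\{A\subset\psi\}\,P\{B\subset\psi\}.$$
Consequently (\ref{conj}) holds for every strongly Rayleigh process and every $r$.
\end{theorem}

\begin{proof}
By approximation we may assume full support. By Lemma \ref{l1}(b), the function $t\mapsto(\partial^Af_m/f_m)(\one+t\one_B)$ is nonincreasing on $[0,\infty)$. By (\ref{prob}), its value at $0$ is $P\{A\subset\psi\}$ and its limit is $P\{A\subset\psi\mid B\subset\psi\}$.

For (\ref{conj}), take $B=A_r$ and $D_j=A_j$ for $j<r$. Two events have the same covariance as their complements.
\end{proof}

The cardinality of $\psi$ is random, so the Feder--Mihail argument needs an additional step. Write $\xi_i$ for the indicator of $\{i\in\psi\}$.

\begin{prop}\label{p3}
Let $\phi$ be strongly Rayleigh and let $\fB\subset2^{\cM}$ be increasing. Under the law of $\psi$:
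\begin{enumerate}
\item[(i)] $\Cov(1_{\fB},\xi_i)\le0$ if $i\in\cM$ and $\fB$ does not depend on $i$;
\item[(ii)] $\sum_{i\in\cM}\Cov(1_{\fB},\xi_i)\ge0$.
\end{enumerate}
\end{prop}

\begin{proof}
It suffices to treat $|\phi|=k$ constant. Indeed, we may extend $\phi$ to such a process and add the new points to $\cM$. By (i), deleting their terms does not decrease the sum in (ii). By mixing slightly with transpositions and taking a limit, we may also assume that every $k$-set has positive probability. These assumptions persist under the operations below.

We argue by induction on $m$, proving (ii) first. Put $\kappa_j=|\phi\cap D_j|$. Since $\sum_i\xi_i=k-\sum_j\kappa_j$, it is enough to show that $\Cov(1_{\fB},\kappa_j\mid G)\le0$ for each $j$. In particular (ii) holds for $m=0$.

Symmetrize $\phi$ over $D_j$. This does not change the joint law of $\kappa_j$ and $\phi\setminus D_j$. Let $G'$ be the event that $\phi$ contains none of the other $m-1$ sets, and let
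$$\beta_l=P\{\phi\cap\cM\in\fB\mid G',\ \kappa_j=l\}.$$
The values $l$ for which $\beta_l$ is defined form an interval. For consecutive values $l,l+1$, choose $T\subset D_j$ of size $l$ and $i\in D_j\setminus T$. Condition on $\phi\cap(D_j\setminus\{i\})=T$ and apply (i) with $m-1$ sets. By symmetry this gives $\beta_{l+1}\le\beta_l$. Hence $\Cov(1_{\fB},\kappa_j\mid G)=\Cov(\beta_{\kappa_j},\kappa_j\mid G)\le0$.

Now prove (i) by induction on $|\cM|$. We may assume that $\xi_i$ is not constant. Let $\nu_a$ be the law of $\psi\setminus\{i\}$ given $\xi_i=a$, and let $\nu_a(i')$ be the probability that $i'$ is present under $\nu_a$. Theorem \ref{t1} gives $\nu_1(i')\le\nu_0(i')$.

If $\nu_1$ is concentrated on one set $S$, then $\nu_0$ is concentrated on supersets of $S$, and (i) follows. Otherwise (ii), applied to $\nu_1$, gives a point $i'$ with $0<\nu_1(i')<1$ and $\nu_{11}(\fB)\ge\nu_{10}(\fB)$. Here the second index records the value of $\xi_{i'}$. Then
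\begin{align*}
\nu_1(\fB)&\le\nu_0(i')\nu_{11}(\fB)+(1-\nu_0(i'))\nu_{10}(\fB)\\
&\le\nu_0(i')\nu_{01}(\fB)+(1-\nu_0(i'))\nu_{00}(\fB)=\nu_0(\fB),
\end{align*}
where terms of weight zero are omitted. The second inequality is the induction hypothesis, applied after conditioning on $\xi_{i'}$.
\end{proof}

\section{Stability conditions and the conditioned process}

The line bundle $\cO(k)$ on $(\mathbb P^1)^n$ has $\prod(k_i+1)$ independent sections when $k\ge0$. Our aim is a substitute for sheaf cohomology in which this product is replaced first by $g$ and then by $f_m$.

\subsection*{Central charges on a power of an elliptic curve}

Let $E$ be a complex elliptic curve and $X=E^n$. Let $D^b(X)$ be the bounded derived category of coherent sheaves, and let $H_i$ be the class of a fibre of the $i$-th projection. The numbers $\int\mathrm{ch}(F)\prod_{i\in R}H_i$, $R\subset\mathcal N$, are the coordinates of a homomorphism $v:K_0(X)\to\Lambda=(\mathbb Z^2)^{\otimes n}$ such that
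$$v(F_1\boxtimes\dots\boxtimes F_n)=\bigotimes_i(\operatorname{rk}F_i,\deg F_i).$$
We give $\Lambda\otimes\R$ its standard Euclidean norm.

A \emph{stability condition} \cite{B1} consists of a homomorphism $Z:\Lambda\to\C$, called the central charge, and a class of nonzero \emph{semistable} objects of $D^b(X)$, each with a real \emph{phase}. An object $F$ of phase $\theta$ has $Z(v(F))\in\R_{>0}\,e^{\pi\theta\sqrt{-1}}$, and $F[1]$ has phase $\theta+1$. There are no nonzero morphisms from a larger phase to a smaller one. Every object has a finite Harder--Narasimhan filtration with semistable factors of decreasing phases. We also require the \emph{support property}: $|Z(v(F))|\ge c\|v(F)\|$ for some $c>0$ and all semistable $F$.

A semistable object has a finite filtration by \emph{stable} objects, which are the simple objects of its phase. The objects whose Harder--Narasimhan phases lie in $(0,1]$ form the heart of a bounded t-structure, on which $\im Z\ge0$. We use the following results.

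\begin{enumerate}
\item[(S1)] There is a stability condition with central charge $Z_0\big(\bigotimes_i(r_i,d_i)\big)=-\prod_i(d_i-r_i\sqrt{-1})$. See \cite{Liu} and \cite[Theorem 4.5]{LMPSZ}, as stated in \cite[Theorem 5.2]{Li}.
\item[(S2)] In every numerical stability condition on $X$, the skyscraper sheaves are stable and have a common phase \cite[Theorem 1.1]{FLZ}.
\item[(S3)] A stability condition on $X$ is determined by $Z$ and this phase \cite[Theorem 1.1]{LMPSZ}.
\item[(S4)] The map sending a stability condition to $Z$ is a local homeomorphism, and stability of a given object is an open condition \cite{B1}, \cite[Section 9]{B2}. If the support property holds with constant $c$ for some Euclidean norm, then every $Z'$ with $\|Z'-Z\|<c$, in the corresponding operator norm, is a central charge. The last statement is \cite[Theorem 1.2]{Bay} for the quadratic form $|Z(w)|^2-c^2\|w\|^2$.
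\item[(S5)] Let $q:X\to X$ be an isogeny, and let $\Phi$ be $q^*$ or $q_*$. A stability condition with charge $Z$ induces one with charge $Z\circ\Phi$, in which $F$ is semistable exactly when $\Phi F$ is semistable in the original one. This follows from \cite[Section 2 and Theorem 3.5.1]{Po}; see \cite[Proposition 3.4 and the proof of Lemma 5.3]{Li}. The hypotheses hold because $q^*q_*$ and $q_*q^*$ are sums of translations and of twists by $\mathrm{Pic}^0(X)$, which fix every stability condition.
\end{enumerate}
We only use (S5) for multiplication by a positive integer on one factor.

Let $\cU$ be the open set of all central charges. By (S3), two stability conditions with the same charge differ by an even shift. So the stable and semistable objects depend only on $Z\in\cU$. Let $\Sigma(Z)\subset\Lambda\setminus\{0\}$ be the set of classes of semistable objects.

For fixed $w$, the condition $w\in\Sigma(Z)$ is closed in $\cU$. To see this, let $Z_l\to Z$ and let $F_l$ be $Z_l$-semistable of class $w$. The phases of the Harder--Narasimhan factors of $F_l$ for $Z$ lie in intervals whose lengths tend to $0$. The charges of these factors are therefore bounded, and the support property confines their classes to a finite set. So there is only one factor when $l$ is large.

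Extend central charges linearly to $(\C^2)^{\otimes n}$, and put
$$\mathbb D=\{(r,d)\in\C^2\setminus\{0\}:\im(d\bar r)\le0\}.$$
Let $\Omega$ be the set of $Z$ such that $Z(w_1\otimes\dots\otimes w_n)\ne0$ for all $w_1,\dots,w_n\in\mathbb D$. A nonzero vector $\alpha(1,-\sqrt{-1})+\beta(1,\sqrt{-1})$ lies in $\mathbb D$ exactly when $|\beta|\le|\alpha|$. Let $\tau_t$ act on every tensor factor by $(\alpha,\beta)\mapsto(\alpha,t\beta)$.

\begin{prop}\label{p4}
$\Omega\subset\cU$.
\end{prop}

This is in line with a conjecture of Kontsevich, treated for $n=3$ in \cite{HS}, and with the role of interlacing polynomials in \cite{Li0}. Isogenies were used to bound semistable classes in \cite{BMS}.

\begin{proof}
Fix $Z\in\cU$ and let $c>0$ be its best support constant. We shall show that
\begin{equation}\label{dec}
c=|Z(u)|\quad\text{for some real unit tensor }u=u_1\otimes\dots\otimes u_n.
\end{equation}

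Let $\Gamma$ be the group of tensor products of $n$ lower triangular real $2\times2$ matrices with positive diagonal. It is closed in $GL(\Lambda\otimes\R)$. If $q$ multiplies the $i$-th factor of $X$ by $l$, then $q^*$ and $q_*$ act on the $i$-th factor of $\Lambda$ by $\mathrm{diag}(1,l^2)$ and $\mathrm{diag}(l^2,1)$. Twisting by $\cO(\pm H_i)$ acts by $(r,d)\mapsto(r,d\pm r)$. Products of these maps and of positive scalars form a dense subgroup $\Gamma_0$ of $\Gamma$. By (S5), for $\gamma\in\Gamma_0$,
\begin{equation}\label{orbit}
Z\gamma\in\cU\quad\text{and}\quad|Z(\gamma w)|\ge c\|\gamma w\|\ \text{ for all }w\in\Sigma(Z\gamma).
\end{equation}
This extends to every $\gamma\in\Gamma$. For $\gamma_0\in\Gamma_0$ close to $\gamma$, (S4) with the norm $w\mapsto\|\gamma_0w\|$ gives $Z\gamma\in\cU$. A $Z\gamma$-stable object is $Z\gamma_0$-stable for all $\gamma_0$ near $\gamma$, so its class satisfies the inequality. The triangle inequality then gives it for semistable objects.

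Put $p(\gamma)=\|\gamma\|_{HS}^2+\|\gamma^{-1}\|_{HS}^2$, with Hilbert--Schmidt norms. On the closed set of pairs $(\gamma,w)$ with $w\in\Sigma(Z\gamma)$, consider
$$\rho=\frac{\|\gamma w\|}{|Z(\gamma w)|},\qquad \Psi_\eta=\log\rho-\eta\log\big(|Z(\gamma w)|\,p(\gamma)\big),\qquad\eta>0.$$
By (\ref{orbit}), $\sup\rho=1/c$ and $|Z(\gamma w)|\,p(\gamma)\ge c\|w\|p(\gamma)^{1/2}$. The logarithm multiplied by $\eta$ is thus bounded below and has compact sublevel sets. So $\Psi_\eta$ attains its maximum at some $(\gamma,w)$, and the value of $\rho$ there tends to $1/c$ as $\eta\to0$.

A $Z\gamma$-semistable object of this class $w$ is stable. Otherwise the numbers $|Z(\gamma w')|$, taken over its stable factors, add up to $|Z(\gamma w)|$. Some factor would then have no smaller $\rho$ and strictly smaller $|Z(\gamma w')|$, contradicting maximality.

Put $u=\gamma w/\|\gamma w\|$ and fix $i$. Real lower triangular $2\times2$ matrices form a space of dimension three. Hence there is one, $B_i$, of norm one, such that $Z(B_iu)=0$ when $B_i$ acts on the $i$-th factor. For small real $s$, the object remains stable for the charge $Z(1+sB_i)\gamma$, and the value of this charge on $w$ does not depend on $s$. Therefore
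$$s\longmapsto\log\|u+sB_iu\|-\eta\log p\big((1+sB_i)\gamma\big)$$
has a local maximum at $0$. The first two derivatives of $\log p((1+sB_i)\gamma)$ at $0$ are bounded independently of $\gamma$ and $B_i$. It follows that
$$\langle u,B_iu\rangle=O(\eta),\qquad \|B_iu\|^2-2\langle u,B_iu\rangle^2\le O(\eta).$$
Let $\eta\to0$ along a subsequence. We obtain a unit vector $u$ with $|Z(u)|=c$ and nonzero matrices $B_i$ with $B_iu=0$ for every $i$. Thus $u$ lies in the tensor product of the lines $\ker B_i$. This proves (\ref{dec}).

Now let $Z\in\Omega$. The path $Z\tau_t$, $0\le t\le1$, stays in $\Omega$. It starts at a nonzero complex multiple of $Z_0$, which lies in $\cU$ by (S1) and a rotation of phases. Nonzero real vectors belong to $\mathbb D$. By compactness, $|Z(\tau_tu)|\ge c_0>0$ for all $t$ and all real unit tensors $u_1\otimes\dots\otimes u_n$. By (\ref{dec}) and (S4), whenever a point of the path lies in $\cU$, so does the open ball of radius $c_0$ around it. Hence $Z\in\cU$.
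\end{proof}

Identify a linear form $W$ on $(\C^2)^{\otimes n}$ with the multi-affine polynomial $W(x)=W(\bigotimes_i(1,x_i))$. Call a strongly Rayleigh process \emph{regular} if it has full support and $g=\im W$, coefficient by coefficient, for some $W\in\Omega$.

\begin{lemma}\label{l5}
Every strongly Rayleigh law is a limit of regular ones.
\end{lemma}

\begin{proof}
We may assume full support. For $0\le t<1$, the map $(\alpha,\beta)\mapsto(\alpha,t\beta)$ sends $\mathbb D$ to nonzero multiples of vectors $(1,x)$ with $\im x<0$. Since $g$ is real and stable, $W_t=\sqrt{-1}\,g\tau_t$ lies in $\Omega$. The polynomials $g_t=\im W_t$ tend to $g$ as $t\to1$, so their coefficients are eventually positive.

For $x\in\R^n$ and $y\in(0,\infty)^n$, all zeros of $s\mapsto W_t(x+sy)$ lie in the open upper half-plane. By the Hermite--Biehler theorem, $g_t(x+sy)$ has only real zeros. So $g_t$ is stable, and it remains to divide by $g_t(\one)$.
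\end{proof}

\subsection*{Measured cohomology}

Let $Y=(\mathbb P^1)^n$, with affine coordinates $y_i$. A \emph{measured cohomology} on $Y$ consists of:
\begin{itemize}
\item an abelian category with a real function $\lambda$ on objects, additive in short exact sequences and positive on nonzero objects;
\item a cohomological functor $(\bH^q)_{q\in\mathbb Z}$ from $D^b(Y)$ to this category, with only finitely many $\bH^q(K)$ nonzero for each $K$.
\end{itemize}
Write $h^q(K)=\lambda(\bH^q(K))$ and $\chi=\sum(-1)^qh^q$. In distinguished triangles $\chi$ is additive and each $h^q$ is subadditive. Call $K$ \emph{pure} if $h^q(K)=0$ for $q\ne0$. Extensions of pure objects are pure, and $\bH^0$ is exact on short exact sequences of pure sheaves. The \emph{rank} of a morphism $\alpha$ is $\lambda$ of the image of $\bH^0(\alpha)$.

For $R\subset\mathcal N$, $z\in\C^R$ and $k\in\mathbb Z^n$, let $\cO_{R,z}(k)$ be the restriction of $\cO(k)$ to $\{y_i=z_i,\ i\in R\}$, viewed as a sheaf on $Y$.

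\begin{prop}\label{p6}
Let $\phi$ be regular. For every integer $N\ge1$ there is a measured cohomology such that
$$\chi(\cO_{R,z}(k))=N^{-|R|}\,(\partial^Rg)(k/N),$$
and such that $\cO_{R,z}(k)$ is pure whenever $k/N\in\cC_0+\R^R$.
\end{prop}

\begin{proof}
Write $g=\im W$ with $W\in\Omega$. The form $Z(x)=W(x/(2N))$ also lies in $\Omega$, so it is the charge of a stability condition. Let $\pi:X\to Y$ be the product of $n$ copies of a double cover $E\to\mathbb P^1$, and let $L$ be the pullback of $\cO(1)$ to $E$. The sheaf $\pi^*\cO_{R,z}(k)$ has a filtration with $2^{|R|}$ factors of the form $F_R=F_1\boxtimes\dots\boxtimes F_n$. Here $F_i$ is a skyscraper sheaf for $i\in R$ and is $L^{k_i}$ otherwise. We have
\begin{equation}\label{charge}
\im Z(v(F_R))=(2N)^{-|R|}(\partial^Rg)(k/N).
\end{equation}
For $R=\mathcal N$ this is positive. After an even shift, we may assume that the skyscraper sheaves of $X$ have phase in $(0,1)$.

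A twist, followed by the Fourier--Mukai equivalence on the factors outside $R$, sends $F_R$ to a shifted skyscraper sheaf. Applying (S2) to the transported stability condition shows that $F_R$ is stable.

Suppose $k/N\in\cC_0+\R^R$. By (\ref{charge}) and Lemma \ref{l1}(b), the phase of $F_{R'}$ lies in $(0,1)+2\mathbb Z$ for every $R'\supset R$. For $i\notin R'$, the K\"unneth formula gives nonzero morphisms $F_{R'}\to F_{R'\cup\{i\}}$ and $F_{R'\cup\{i\}}\to F_{R'}[1]$. The two phases therefore differ by at most one, so they lie in the same component of $(0,1)+2\mathbb Z$. Enlarging $R$ to $\mathcal N$ one point at a time, we find that $F_R$ has phase in $(0,1)$. Hence $\pi^*\cO_{R,z}(k)$ lies in the heart.

Take the quotient of the heart by the Serre subcategory on which $\im Z=0$. Put $\lambda=\im Z$, and let $\bH^q(K)$ be the image in this quotient of the $q$-th cohomology object of $\pi^*K$ with respect to the heart. The formula for $\chi$ follows from (\ref{charge}).
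\end{proof}

A \emph{polynomial family} is a bounded complex of fixed coherent sheaves on $Y$ whose differentials depend polynomially on complex parameters. For one parameter, ``almost all $t$'' means all but countably many $t\in\C$.

\begin{lemma}\label{l7}
Fix a measured cohomology and $t_0\in\C$.
\begin{enumerate}
\item[(a)] For a polynomial family $K_t$, we have $h^q(K_t)\le h^q(K_{t_0})$ for almost all $t$.
\item[(b)] Let $\alpha_t$ be a morphism between polynomial families, itself polynomial in $t$. If its source and target are pure at $t_0$, then $\operatorname{rank}\alpha_t\ge\operatorname{rank}\alpha_{t_0}$ for almost all $t$.
\item[(c)] Suppose finitely many polynomial families have the same affine parameter space, and each is pure at some parameter. Then they are all pure at a common parameter.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that the terms are $K^0,\dots,K^a$ and that the differentials have degree at most $d$. For a monic polynomial $p$ of degree $M>ad$, form the complex $K_p=K\otimes\C[t]/(p)$. The polynomials of degree less than $M-(a-j)d$ with coefficients in $K^j$ form a subcomplex $K'$ that does not depend on $p$. The $j$-th term of $K_p/K'$ is a sum of $(a-j)d$ copies of $K^j$. By subadditivity, $|h^q(K_p)-h^q(K')|\le C$ with $C$ independent of $p$ and $M$.

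If $p$ has distinct roots $t_1,\dots,t_M$, then $K_p=\bigoplus K_{t_l}$. If $p=(t-t_0)^M$, then $K_p$ has a filtration by $M$ copies of $K_{t_0}$. Hence
$$\sum_{l=1}^Mh^q(K_{t_l})\le M\,h^q(K_{t_0})+2C.$$
For each $\varepsilon>0$, only finitely many $t$ can therefore satisfy $h^q(K_t)>h^q(K_{t_0})+\varepsilon$.

(b) By (a), the source and target are pure for almost all $t$, and then their $h^0=\chi$ are constant. The kernel of $\bH^0(\alpha_t)$ is then $\bH^{-1}$ of the cone of $\alpha_t$. Apply (a) to the cone.

(c) For two families, join the two parameters by a line and apply (a). Continue by induction, using direct sums.
\end{proof}

We now impose the conditioning. For $z\in\C^{D_j}$, let $K(z)$ be the Koszul complex of the sections $y_i-z_i$ of $\cO(e_i)$, $i\in D_j$. It resolves $\cO_{D_j,z}$. For a list $\mathbf z_j$ of $N^{|D_j|}$ points of $\C^{D_j}$, put
$$J(\mathbf z_j)=\operatorname{Cone}\Big(\cO\to\bigoplus_{z\in\mathbf z_j}K(z)\Big)[-1],\qquad J_j=J(\mathbf z_1)\otimes\dots\otimes J(\mathbf z_j),$$
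with $J_0=\cO$. These are polynomial families of complexes of vector bundles. If the points of $\mathbf z_j$ are distinct, then $J(\mathbf z_j)$ is quasi-isomorphic to the pullback of their ideal sheaf. In the measured cohomology of Proposition \ref{p6}, for $R$ disjoint from $D_1\cup\dots\cup D_j$, additivity gives
\begin{equation}\label{chi}
\chi(J_j\otimes\cO_{R,z}(k))=N^{-|R|}(\partial^Rf_j)(k/N).
\end{equation}

The next proof specializes the points to a grid, in the manner of the Horace method \cite{Hi}. A related induction proves that Shearer's bound is tight in the quantum local lemma \cite{HLSZ}.

\begin{prop}\label{p8}
Let $\phi$ be regular, let $R$ be disjoint from $D_1\cup\dots\cup D_j$, and let $x\in\cC_j+\R^R$. There is $N_0$ such that, for all $N\ge N_0$, all integer vectors $k\ge Nx$ and all $z\in\C^R$, the object $J_j\otimes\cO_{R,z}(k)$ is pure for some choice of $\mathbf z_1,\dots,\mathbf z_j$.
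\end{prop}

\begin{proof}
The case $j=0$ is Proposition \ref{p6}. For the induction step write $D_j=\{i_1,\dots,i_d\}$ and $R_l=R\cup\{i_1,\dots,i_l\}$. The numbers
$$a_l^*=\frac{\partial^{R_{l-1}}f_{j-1}(x)}{\partial^{R_l}f_{j-1}(x)},\qquad 1\le l\le d,$$
are positive. Their product exceeds one, because $\partial^Rf_j(x)>0$. Choose $0<a_l<a_l^*$ with $\prod a_l>1$. By Lemma \ref{l1},
\begin{equation}\label{pieces}
x-a_le_{i_l}\in\cC_{j-1}+\R^{R_{l-1}}\quad(1\le l\le d),\qquad x\in\cC_{j-1}+\R^{R_d}.
\end{equation}

For large $N$, the integers $n_l=\lfloor a_lN\rfloor$ satisfy $\prod n_l\ge N^d$. Choose polynomials $p_l(y_{i_l})$ of degree $n_l$ with simple roots. Let $\mathbf z_j$ consist of $N^d$ distinct points of the grid $p_1=\dots=p_d=0$. Their ideal sheaf $I$ has the filtration
$$0\subset(p_1)\subset(p_1,p_2)\subset\dots\subset(p_1,\dots,p_d)\subset I.$$
The $l$-th factor is $\cO(-n_le_{i_l})$ restricted to $p_1=\dots=p_{l-1}=0$. The last factor is the structure sheaf of the fibres over the unused grid points. Thus $J_j\otimes\cO_{R,z}(k)$ is an iterated extension of finitely many objects of the forms
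$$J_{j-1}\otimes\cO_{R_{l-1},z'}(k-n_le_{i_l})\quad\text{and}\quad J_{j-1}\otimes\cO_{R_d,z'}(k).$$
Take $N$ above the $d+1$ thresholds that the induction hypothesis assigns to (\ref{pieces}). Then each of these objects is pure for some $\mathbf z_1,\dots,\mathbf z_{j-1}$. By Lemma \ref{l7}(c), one choice makes them all pure.
\end{proof}

\section{The BK inequality for the conditioned process}

Until Theorem \ref{t2}, assume that $\phi$ is regular, and let $\nu$ be the law of $\psi$. For disjoint $R,T\subset\cM$ and $i\in\cM\setminus(R\cup T)$, write
$$[R,T]=\{S\subset\cM: R\subset S,\ S\cap T=\emptyset\},\qquad p=p(R,T,i)=\nu(\xi_i=1\mid[R,T]).$$
All these numbers $p$ lie in $(0,1)$. Fix $\varepsilon>0$ smaller than every $1-p$. By (\ref{prob}) and Lemmas \ref{l1} and \ref{l2}, the points
$$\one-\one_T\qquad\text{and}\qquad\one-\one_T-\frac{1-\varepsilon}{p}\,e_i$$
lie in $\cC_m+\R^R$. Choose $N\ge1/\varepsilon$ above the finitely many corresponding thresholds of Proposition \ref{p8}. The integers $\ell=\ell(R,T,i)=\lfloor(1-\varepsilon)N/p\rfloor$ satisfy
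\begin{equation}\label{ell}
N\le\ell\le N/p,\qquad 1-p\ell/N\le2\varepsilon.
\end{equation}
Fix a finite set $\Pi\subset\C$ whose size is at least every $\ell$.

From now on we replace $\bH^q(K)$ by $\bH^q(J_m\otimes K(N\one))$ and divide $\lambda$ by $P(G)$. This is again a measured cohomology. By Proposition \ref{p8} and Lemma \ref{l7}(c), we can fix $\mathbf z_1,\dots,\mathbf z_m$ so that all the sheaves
\begin{equation}\label{pure}
\cO_{R,z}(-N\one_T),\qquad\cO_{R,z}(-N\one_T-\ell e_i),\qquad z\in\Pi^R,
\end{equation}
are pure. By (\ref{prob}) and (\ref{chi}), their values of $h^0$ are respectively
\begin{equation}\label{values}
N^{-|R|}\nu([R,T])\qquad\text{and}\qquad N^{-|R|}\nu([R,T])\,(1-p\ell/N).
\end{equation}

An \emph{arrangement} $\Delta$ assigns to each $i\in\cM$ a list $\Delta_i$ of $N$ complex numbers. It defines sections $s_i=\prod_{z\in\Delta_i}(y_i-z)$ of $\cO(Ne_i)$. Put
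$$Q_{R,T}=\cO(-N\one_T)|_{\{s_i=0,\ i\in R\}}.$$
This sheaf has a filtration by $N^{|R|}$ sheaves $\cO_{R,z}(-N\one_T)$, so $\chi(Q_{R,T})=\nu([R,T])$. Call $\Delta$ \emph{good} if $Q_{S,\cM\setminus S}$ is pure for every $S\subset\cM$. By (\ref{pure}), every arrangement with entries in $\Pi$ is good.

For a decreasing event $\fD\subset2^{\cM}$, let $I_{\fD}$ be the ideal sheaf generated by the sections $\prod_{i\in\cM\setminus S}s_i$, $S\in\fD$. The coordinate ring of a standard affine chart of $Y$ is a tensor product of rings in one variable. For each $i\in\cM$, split the $i$-th ring into the ideal $(s_i)$ and a vector space complement. This decomposes the whole ring into summands indexed by $S\subset\cM$, where the complement is taken for $i\in S$. The ideal $I_{\fD}$ is the sum of the summands with $S\in\fD$. Consequently
\begin{equation}\label{lattice}
I_{\fD\cup\fE}=I_{\fD}+I_{\fE},\qquad I_{\fD\cap\fE}=I_{\fD}\cap I_{\fE},\qquad I_{\fD}/I_{\fD\setminus\{S\}}\cong Q_{S,\cM\setminus S},
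\end{equation}
where $\fE$ is decreasing and $S$ is a maximal member of $\fD$.

If $\Delta$ is good, all the $I_{\fD}$ and $\cO/I_{\fD}$ are therefore pure. We obtain subobjects
$$V_{\fD}(\Delta)=\bH^0(I_{\fD})\subset V=\bH^0(\cO),\qquad\lambda(V_{\fD}(\Delta))=\nu(\fD).$$
The exact sequence $0\to I_{\fD\cap\fE}\to I_{\fD}\oplus I_{\fE}\to I_{\fD\cup\fE}\to0$ shows that $\fD\mapsto V_{\fD}(\Delta)$ takes unions to sums and intersections to intersections.

We compare the subobjects given by two different arrangements. For an increasing event $\fA$, both $\fA^c=2^{\cM}\setminus\fA$ and $\fA^*=\{\cM\setminus S:S\in\fA\}$ are decreasing.

\begin{lemma}\label{l9}
Let $\Delta,\Delta'$ be good and let $\fA,\fB\subset 2^{\cM}$ be increasing. Then
\begin{align}
\nu(\fA\circ\fB)&\le\nu(\fA)+\nu(\fB)-1+\lambda\big(V_{\fA^c}(\Delta)\cap V_{\fB^c}(\Delta')\big),\label{up}\\
\nu((\fA\circ\fB)^*)&\le\lambda\big(V_{\fA^*}(\Delta)\cap V_{\fB^*}(\Delta')\big).\label{down}
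\end{align}
\end{lemma}

\begin{proof}
Let $\Delta^t=(1-t)\Delta+t\Delta'$, entry by entry, with sections $s_i^t$, so that $s_i^0=s_i$. Lemma \ref{l7}(a), applied to the Koszul resolutions of the $Q_{S,\cM\setminus S}$, shows that $\Delta^t$ is good for almost all $t$.

For decreasing $\fD,\fE$, consider the morphism
$$I_{\fD}(\Delta)\oplus\bigoplus_{S\in\fE}\cO(-N\one_{\cM\setminus S})\longrightarrow\cO$$
given by the inclusion and the sections $\prod_{i\in\cM\setminus S}s_i^t$. When $\Delta^t$ is good, its image on $\bH^0$ is $V_{\fD}(\Delta)+V_{\fE}(\Delta^t)$. By Lemma \ref{l7}(b), $\lambda$ of this sum is at least its value at $t=1$, for almost all $t$. So $\lambda$ of the intersection is at most its value at $t=1$. It is thus enough to prove both inequalities with $\Delta^t$ in place of $\Delta'$, for almost all $t$.

For each $S\in\fA\circ\fB$, fix a partition $S=S_1\cup S_2$ with $S_1\in\fA$ and $S_2\in\fB$. Consider the restriction map
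$$\alpha_t:\cO\longrightarrow\bigoplus_{S\in\fA\circ\fB}\cO\big/\big(s_i,\ i\in S_1;\ \ s_i^t,\ i\in S_2\big).$$
Since $S_1$ and $S_2$ are disjoint, the sections in each summand involve distinct variables. Their Koszul complexes are therefore resolutions for every $t$, and Lemma \ref{l7}(b) applies to $\alpha_t$ with $t_0=0$. The kernel of $\bH^0(\alpha_0)$ is
$$\bigcap_{S\in\fA\circ\fB}V_{\{T:\,T\not\supset S\}}(\Delta)=V_{(\fA\circ\fB)^c}(\Delta).$$
Hence $\operatorname{rank}\alpha_t\ge\nu(\fA\circ\fB)$ for almost all $t$.

If $T\notin\fA$, then $S_1\not\subset T$, so $\prod_{i\in\cM\setminus T}s_i$ is divisible by some $s_i$ with $i\in S_1$. Thus $\alpha_t$ vanishes on $I_{\fA^c}(\Delta)$. Likewise it vanishes on $I_{\fB^c}(\Delta^t)$. Therefore
$$\nu(\fA\circ\fB)\le1-\lambda\big(V_{\fA^c}(\Delta)+V_{\fB^c}(\Delta^t)\big),$$
which is (\ref{up}) for $\Delta^t$.

For (\ref{down}), use the morphism $\bigoplus_{S\in\fA\circ\fB}\cO(-N\one_S)\to\cO$ with components $\prod_{i\in S_1}s_i\prod_{i\in S_2}s_i^t$. At $t=0$ its image on $\bH^0$ is $V_{(\fA\circ\fB)^*}(\Delta)$. When $\Delta^t$ is good, its image lies in $V_{\fA^*}(\Delta)\cap V_{\fB^*}(\Delta^t)$. Apply Lemma \ref{l7}(b) once more.
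\end{proof}

\begin{lemma}\label{l10}
Let the $\Delta_i$, $i\in\cM$, be independent uniform $N$-element subsets of $\Pi$. For every fixed subobject $U\subset V$ and every decreasing $\fD\subset2^{\cM}$,
$$\mathbb E\,\lambda\big(U\cap V_{\fD}(\Delta)\big)\le\nu(\fD)\lambda(U)+2^{n+1}\varepsilon.$$
\end{lemma}

\begin{proof}
We prove a conditional version. Fix disjoint $R,T\subset\cM$ and the sets $\Delta_i$ for $i\in R\cup T$. Let $r$ be the number of remaining points of $\cM$, and let $\fD$ be a decreasing event on these points. Put
$$V^{R,T}=\bH^0(Q_{R,T}),\qquad V^{R,T}_{\fD}=\bH^0(Q_{R,T}\otimes I_{\fD}),$$
where $I_{\fD}$ is formed with the remaining variables. By (\ref{lattice}), the sheaves $Q_{R,T}\otimes I_{\fD}$ and $Q_{R,T}\otimes(\cO/I_{\fD})$ have filtrations by sheaves $Q_{S,\cM\setminus S}$. So they are pure, and $V^{R,T}_{\fD}\subset V^{R,T}$. We claim that, for every subobject $U\subset V^{R,T}$,
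\begin{equation}\label{claim}
\mathbb E\,\lambda\big(U\cap V^{R,T}_{\fD}\big)\le\nu(\fD\mid[R,T])\,\lambda(U)+2(2^r-1)\varepsilon,
\end{equation}
the expectation being over the remaining $\Delta_i$. The lemma is the case $R=T=\emptyset$.

For $r=0$ the claim is clear. Let $r\ge1$. Apply Proposition \ref{p3}(ii) to $\phi$ conditioned on $[R,T]$ and to the complement of $\fD$. It gives a remaining point $i$ such that
$$b_0\ge b_1,\qquad\text{where } b_a=\nu(\fD\mid[R,T],\ \xi_i=a).$$
Let $p$ and $\ell$ be the numbers attached to $(R,T,i)$, and let $\fD_0,\fD_1$ be the sections of $\fD$ at $\xi_i=0,1$. Multiplication by $s_i$ and restriction to $s_i=0$ give an exact sequence
$$0\to V^{R,T\cup\{i\}}\to V^{R,T}\to V^{R\cup\{i\},T}\to0.$$
By the decomposition that gave (\ref{lattice}), it restricts to an exact sequence
$$0\to V^{R,T\cup\{i\}}_{\fD_0}\to V^{R,T}_{\fD}\to V^{R\cup\{i\},T}_{\fD_1}\to0.$$
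Let $U_0=U\cap V^{R,T\cup\{i\}}$, and let $U_1$ be the image of $U$ in $V^{R\cup\{i\},T}$. These depend on $\Delta_i$ but not on the other remaining sets. We have $\lambda(U_0)+\lambda(U_1)=\lambda(U)$ and
\begin{equation}\label{split}
\lambda\big(U\cap V^{R,T}_{\fD}\big)\le\lambda\big(U_0\cap V^{R,T\cup\{i\}}_{\fD_0}\big)+\lambda\big(U_1\cap V^{R\cup\{i\},T}_{\fD_1}\big).
\end{equation}

We next bound $\mathbb E\lambda(U_1)$ from below. For $\Theta\subset\Pi$, let $\omega(\Theta)$ be $\lambda$ of the image of $U$ in $\bigoplus_{z\in\Theta}\bH^0(Q_{R,T}|_{y_i=z})$. Thus $\lambda(U_1)=\omega(\Delta_i)$. The kernel for $\Theta\cup\Theta'$ is the intersection of the kernels for $\Theta$ and $\Theta'$, and the kernel for $\Theta\cap\Theta'$ contains their sum. So $\omega$ is submodular. Its average over the $j$-element subsets of $\Pi$ is therefore a concave function of $j$ that vanishes at $j=0$.

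If $|\Theta|=\ell$, the kernel lies in the image of $\bH^0(Q_{R,T}(-\ell e_i))$. By (\ref{ell}), (\ref{pure}) and (\ref{values}), this object has $\lambda\le2\varepsilon$. Hence $\omega(\Theta)\ge\lambda(U)-2\varepsilon$. Concavity and (\ref{ell}) give
$$\mathbb E\,\lambda(U_1)\ge\frac N\ell\big(\lambda(U)-2\varepsilon\big)\ge p\,\lambda(U)-2\varepsilon.$$

Apply the induction hypothesis to the two terms in (\ref{split}), given $\Delta_i$, and then average over $\Delta_i$. The left side of (\ref{claim}) is at most
$$b_0\lambda(U)-(b_0-b_1)\,\mathbb E\lambda(U_1)+4(2^{r-1}-1)\varepsilon\le\big((1-p)b_0+pb_1\big)\lambda(U)+2(2^r-1)\varepsilon.$$
This proves (\ref{claim}).
\end{proof}

\begin{theorem}\label{t2}
Let $\phi$ be a strongly Rayleigh process on a finite set $\mathcal N$. Let $D_1,\dots,D_m$, $m\ge0$, be disjoint subsets such that $G=\{D_j\not\subset\phi\text{ for all }j\}$ has positive probability. Put $\cM=\mathcal N\setminus\bigcup_jD_j$ and $\psi=\{\phi\cap\cM\mid G\}$. Then
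$$P\{\psi\in\fA\circ\fB\}\le P\{\psi\in\fA\}\,P\{\psi\in\fB\}$$
for all increasing events $\fA,\fB\subset2^{\cM}$. The same holds for $\cM\setminus\psi$.
\end{theorem}

\begin{proof}
Both sides are continuous in the law of $\phi$ as long as $P(G)>0$. By Lemma \ref{l5}, we may assume that $\phi$ is regular. Make the construction above for a small $\varepsilon$, and fix a good arrangement $\Delta$. Lemma \ref{l10}, with $U=V_{\fA^c}(\Delta)$ and $\fD=\fB^c$, gives a good $\Delta'$ such that
$$\lambda\big(V_{\fA^c}(\Delta)\cap V_{\fB^c}(\Delta')\big)\le(1-\nu(\fA))(1-\nu(\fB))+2^{n+1}\varepsilon.$$
By (\ref{up}), $\nu(\fA\circ\fB)\le\nu(\fA)\nu(\fB)+2^{n+1}\varepsilon$. Taking instead $U=V_{\fA^*}(\Delta)$ and $\fD=\fB^*$, we obtain from (\ref{down}) that
$$\nu((\fA\circ\fB)^*)\le\nu(\fA^*)\nu(\fB^*)+2^{n+1}\varepsilon.$$
Let $\varepsilon\to0$.
\end{proof}

\section{Extensions and concluding remarks}

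The complement of a strongly Rayleigh process is strongly Rayleigh. Hence Theorem \ref{t2} also holds when $G$ is replaced by the event that $\phi$ meets every $D_j$, provided that this event has positive probability.

For example, drop finitely many balls independently into finitely many urns, each ball with its own distribution. The occupied pairs (ball, urn) form a strongly Rayleigh process, since the generating polynomial is a product of linear forms with nonnegative coefficients. Condition some urns to be empty and some others to be nonempty. The configuration in the remaining urns then has the BK property. In particular, the indicators of nonempty urns are conditionally negatively associated. Kahn and Neiman \cite{KN} proved this last property for identically distributed balls, with arbitrary thresholds.

Theorem \ref{t2} extends to a process on a countable set whose finite restrictions are strongly Rayleigh. This includes every discrete determinantal process associated with a positive contraction. The $D_j$ may be any finite or countable family of disjoint finite sets with $P(G)>0$. The events may be any increasing events generated by finite subsets of $\cM$. Indeed, first keep finitely many generators and finitely many $D_j$, and apply Theorem \ref{t2}. As the remaining $D_j$ are added, the conditional laws converge in total variation. As the remaining generators are added, the three events in (\ref{BK}) increase to their limits.

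Our proof does not cover general capacity constraints $|\phi\cap D_j|\le r_j$, or a mixture of the two kinds of conditioning above.

\end{document}
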